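\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bQ}{\mathbf{Q}}

\begin{document}
\title{Multi-User Blind Symmetric Private Information Retrieval\\ Beyond the Lagrange Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider multi-user blind symmetric private information retrieval from $N$ servers that hold an $X$-secure $(N,K+X)$ MDS coded database, where up to $B$ servers are Byzantine and up to $U$ are unresponsive. User $m$ chooses one of $F_m$ values for the $m$-th index of the desired file and hides it from any $T_m$ servers. Zhu, Yan and Tang achieved the retrieval rate $1-\frac{K+X+T+2B-1}{N-U}$, where $T=\sum_mT_m$, and conjectured that it is (asymptotically) optimal. We give a zero-error, perfectly private scheme whose retrieval and secrecy rates are never worse. When $\max_mT_m=o(N-U)$, it achieves, up to $o(1)$, the same expression with $T$ replaced by $\sum_mT_m(1-1/F_m)$. A converse shows that this is the capacity, up to $o(1)$, if in addition $K=o(N-U)$ and $X+T\le N-U-2B$. For instance, with $N-1$ users, binary indices, $T_m=K=1$ and $X=B=U=0$, the capacity tends to $1/2$, while the earlier rate is $1/N$. Moreover, if $X\ge1$ and there are at least $K(K+1)/R$ files, a retrieval at our rate $R$ can be performed with secrecy rate zero. The price is a file length that grows with the number of files.
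\end{abstract}

\begin{IEEEkeywords}
Private information retrieval, blind privacy, server privacy, capacity, secure distributed storage, polynomial interpolation.
\end{IEEEkeywords}

\section{Introduction}
Private Information Retrieval (PIR) lets a user read a file from several servers without telling them which file it wants \cite{Chor}. In Symmetric PIR, the user must also learn nothing about the other files \cite{GIKM}. For long files, the main measure of efficiency is the \emph{retrieval rate}, the file size divided by the download, and its supremum is the \emph{capacity}. Sun and Jafar found the capacity of both problems for replicated storage \cite{SJ,SJsym}. Later schemes handle coded and secure storage together with colluding, Byzantine and unresponsive servers \cite{Taj,JSJ,JJ}.

Lu, Jia and Jafar \cite{LJJ} introduced a multi-user version. A file is addressed by $M$ indices, and user $m$ supplies the $m$-th one, which takes $F_m$ values. That index must stay hidden from any $T_m$ servers and from the other users. Zhu, Yan and Tang \cite{ZYT}, whose work is the closest to ours, extended the problem to $X$-secure $(N,K+X)$ MDS coded storage with $B$ Byzantine and $U$ unresponsive servers, and named it U-B-MDS-MB-XTSPIR. Put $T=T_1+\dots+T_M$. Their main theorem states that, if $N>K+X+T+2B+U-1$, Lagrange encoding achieves
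\begin{equation}\label{eq:old}
R^{\rm L}=1-\frac{K+X+T+2B-1}{N-U},\qquad \rho^{\rm L}=\frac{N-U-2B}{(N-U)R^{\rm L}}-1 .
\end{equation}
Here $\rho^{\rm L}$ is the \emph{secrecy rate}, the server randomness used per retrieved symbol. They conjectured that the scheme is (asymptotically) optimal, and asked for the least possible randomness. For $K=1$ and $B=U=0$, the authors of \cite{LJJ} expected that the same rate might be optimal even for finite databases.

The term $T$ in \eqref{eq:old} arises because each server multiplies the queries of all $M$ users. We show that products of fewer queries suffice. On a Hamming ball of index tuples, the database agrees with a polynomial of lower degree. A ball whose radius is slightly above the typical distance already contains most tuples. We therefore run the Lagrange scheme on every translate of one ball, hide the outputs of the translates that miss the desired tuple, and recover the file with an erasure code. Let
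\begin{equation}\label{eq:star}
\overline T=\sum_{m=1}^M T_m\Big(1-\frac1{F_m}\Big),\qquad R^*=1-\frac{K+X+\overline T+2B-1}{N-U}.
\end{equation}
We obtain the following results.
\begin{itemize}
\item Theorem \ref{thm:main} gives a family of achievable pairs $(R_t,\rho_t)$ that contains \eqref{eq:old}. If $\max_mT_m=o(N-U)$, its best rate is at least $R^*-o(1)$. Whenever it raises the retrieval rate, it also lowers the secrecy rate.
\item Theorem \ref{thm:zero} achieves $R_t$ with secrecy rate zero, provided $X\ge1$ and there are at least $K(K+1)/R_t$ files.
\item Theorem \ref{thm:conv} bounds the capacity by $R^*+\frac{K-1}{N-U}$ when $X+T\le N-U-2B$, a condition implied by the hypothesis of \cite{ZYT}. In this range the capacity is thus $R^*+o(1)$ whenever $K+\max_mT_m=o(N-U)$.
\end{itemize}
With binary indices, $\overline T=T/2$, so the cost of user privacy is halved in the limit of many users.

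Section \ref{sec:model} gives the model, Section \ref{sec:scheme} the schemes, and Section \ref{sec:conv} the converse. Section \ref{sec:related} compares with earlier work and Section \ref{sec:concl} concludes. The privacy proofs are in the Appendix.

We use the following notation.
\begin{itemize}
\item $[n]=\{1,\dots,n\}$, $[a:b]=\{a,\dots,b\}$, and $A_\Gamma=(A_i)_{i\in\Gamma}$.
\item $\mathbf 1[\cdot]$ is $1$ if its argument holds and $0$ otherwise.
\item $\cP_d$ is the space of polynomials in $\alpha$ of degree less than $d$, with $\cP_0=\{0\}$.
\end{itemize}

\section{System Model}\label{sec:model}
We follow \cite[Section II]{ZYT}. Let $F_m\ge2$ and $T_m\ge1$ for $m\in[M]$, and number the users so that $T_M=\max_mT_m$. Files are labeled by the group $\cF=\mathbb Z_{F_1}\times\dots\times\mathbb Z_{F_M}$, of size $F$. The database $\cW=(\bW^f)_{f\in\cF}$ consists of independent files, each uniform on $\mathbb F_q^L$. Entropies are in $q$-ary units. The length $L$ and the storage code are chosen by the scheme. Server $n$ stores $\cY_n$, subject to two constraints.
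\begin{itemize}
\item \textbf{$X$-Security:} $I(\cY_{\mathcal X};\cW)=0$ whenever $|\mathcal X|=X$.
\item \textbf{MDS Property:} $H(\cY_n)=FL/K$, and $H(\cW\mid\cY_\Gamma)=0$ whenever $|\Gamma|\ge K+X$.
\end{itemize}

User $m$ has a uniform index $\theta_m\in\mathbb Z_{F_m}$ and private randomness $\cZ_m$. Server $n$ has randomness $\widetilde\cZ_n$. Write $\theta=\theta_{[M]}$ and $\widetilde\cZ=\widetilde\cZ_{[N]}$. The variables $(\cW,\cY_{[N]})$, $\widetilde\cZ$, $\theta_1,\dots,\theta_M$, $\cZ_1,\dots,\cZ_M$ are discrete and mutually independent.

User $m$ sends server $n$ a query $Q_n^m$, which is a function of $(\theta_m,\cZ_m)$. The prescribed answer $A_n$ is a function of $(Q_n^1,\dots,Q_n^M,\cY_n,\widetilde\cZ_n)$ and goes to all users. There is no other communication. A scheme must meet three requirements.
\begin{itemize}
\item \textbf{Correctness:} Every user recovers $\bW^\theta$ with zero error, even if up to $U$ answers are missing and up to $B$ others are changed arbitrarily.
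\item \textbf{User Privacy:} $I(Q^m_{\mathcal T};\theta_m)=0$ whenever $|\mathcal T|=T_m$.
\item \textbf{Blind Privacy and Server Privacy:} For every $\mathcal C=\{m\}$,
\begin{equation}\label{eq:priv}
I\big(A_{[N]};\cW,\theta\;\big|\;\theta_{\mathcal C},\cZ_{\mathcal C},\bW^\theta\big)=0 .
\end{equation}
\end{itemize}
Our schemes satisfy \eqref{eq:priv} for every coalition $\mathcal C\subseteq[M]$.\footnote{Condition \eqref{eq:priv} is what the appendix of \cite{ZYT} verifies for the prescribed answers. The definition in \cite{ZYT} contains one more chain-rule term, which involves no answers and is omitted here. As in that appendix, Byzantine servers attack correctness and are assumed not to hand their own knowledge to the users.}

The retrieval rate and the secrecy rate are
\[
R=\frac{L}{\max_{|\mathcal U|=U}\sum_{n\notin\mathcal U}H(A_n)},\qquad \rho=\frac{H(\widetilde\cZ)}{L}.
\]
A pair $(R,\rho)$ is \emph{achievable} if, for every $\epsilon>0$, some scheme has retrieval rate at least $R-\epsilon$ and secrecy rate at most $\rho$. The capacity $C$ is the supremum of the retrieval rates, or $0$ if no scheme exists. A symbol of an extension of $\mathbb F_q$ is a vector over $\mathbb F_q$. Hence a scheme over an extension field is also a scheme over $\mathbb F_q$, with the same $R$ and $\rho$.

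We abbreviate
\[
N_1=N-U-2B,\qquad N_2=N_1-(K+X-1).
\]

\section{A Scheme Based on Interpolation over Hamming Balls}\label{sec:scheme}
Fix an integer $t$ with $T_M\le t\le T$ and $t<N_2$. It is the total degree that we allow the queries to contribute. Define
\begin{equation}\label{eq:ball}
\|f\|=\sum_{m<M}T_m\mathbf 1[f_m\ne0],\qquad \cV=\{f\in\cF:\|f\|\le t-T_M\},\qquad V=|\cV|,\qquad p_t=\frac VF .
\end{equation}
Thus $\cV$ is a weighted Hamming ball in which the last index is unrestricted. Let $P=N_2-t\ge1$, and let $\mathbb F$ be a finite extension of $\mathbb F_q$ with $|\mathbb F|\ge\max\{F,\,N+(K+1)P\}$.

We need two lemmas. The first is the error correction property of Reed--Solomon codes.

\begin{Lemma}[\cite{MS}]\label{lem:rs}
A polynomial in $\cP_{N_1}$ can be recovered from its values at $N$ distinct points when up to $U$ values are erased and up to $B$ others are wrong.
\end{Lemma}

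For the second, take variables $x_{m,i}$ with $m\in[M]$ and $i\in\mathbb Z_{F_m}$, and give $x_{m,i}$ the weight $T_m$. Let $\mathbf e(f)$ be the point with $x_{m,i}=\mathbf 1[i=f_m]$. Part 1 below is a weighted form of the classical fact that Hamming balls are interpolating sets.

\begin{Lemma}\label{lem:int}
For every center $g\in\cF$, there are polynomials $\ell_{g,f}$, $f\in g+\cV$, and $h_g$ over $\mathbb F$, all of weighted degree at most $t$, such that
\begin{enumerate}
\item $\ell_{g,f}(\mathbf e(f'))=\mathbf 1[f=f']$ for all $f,f'\in g+\cV$;
\item for $f'\in\cF$, we have $h_g(\mathbf e(f'))=0$ if and only if $f'\in g+\cV$.
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
After renaming variables, we may take $g=0$. Write $f\preceq f'$ if $f$ is obtained from $f'$ by setting some coordinates to zero. The monomial $\mu_f=\prod_{m:f_m\ne0}x_{m,f_m}$ satisfies $\mu_f(\mathbf e(f'))=\mathbf 1[f\preceq f']$.

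For $f\in\cV$, the weighted degree of $\mu_f$ is at most $\|f\|+T_M\le t$. The matrix $(\mathbf 1[f\preceq f'])_{f,f'\in\cV}$ is unitriangular in any order extending $\preceq$. Inverting it gives the $\ell_{0,f}$ as linear combinations of these monomials.

If $\cV=\cF$, take $h_0=0$. Otherwise, let $f$ be a $\preceq$-minimal element of $\cF\setminus\cV$. Then $f\ne0$, and $f_M=0$ because $\|f\|$ does not depend on $f_M$. Setting a nonzero coordinate $f_m$ to zero gives an element of $\cV$. So $\mu_f$ has weighted degree $\|f\|\le t-T_M+T_m\le t$. Since $\cV$ is closed downward, $\mu_f$ vanishes on $\mathbf e(\cV)$.

Every $f'\notin\cV$ lies above some such minimal $f$. Hence a uniformly random linear combination of these monomials vanishes at $\mathbf e(f')$ with probability $1/|\mathbb F|$. As $F-V<|\mathbb F|$, some combination vanishes at none of these points, and we take it as $h_0$.
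\end{IEEEproof}

\subsection{Public Parameters}
The polynomials of Lemma \ref{lem:int} are public. So are $N+(K+1)P$ distinct elements of $\mathbb F$, denoted $\alpha_n$ for $n\in[N]$ and $\beta_{j,k}$ for $j\in[P]$, $k\in[0:K]$. The points $\beta_{j,0}$ are used only in Section \ref{sec:zero}. We also fix $F$ distinct elements $\gamma_g\in\mathbb F$, $g\in\cF$, which may coincide with the previous ones. Put
\[
\phi_{j,k}(\alpha)=\prod_{j'\in[P]\setminus\{j\}}\frac{\alpha-\beta_{j',k}}{\beta_{j,k}-\beta_{j',k}},\qquad
\Delta_k(\alpha)=\prod_{j\in[P]}(\alpha-\beta_{j,k}),\qquad
\Pi_{j,c}(\alpha)=\prod_{k\in[0:K]\setminus\{c\}}(\alpha-\beta_{j,k}).
\]

\subsection{Secure Storage Codes}\label{sec:store}
We use the Lagrange storage code of \cite{ZYT}. Each file is cut into $b$ blocks, which are encoded with independent noise, and we describe one block. In it, file $f$ has $PVK$ symbols $w^f_{j,v,k}\in\mathbb F$, where $j\in[P]$, $v\in[V]$ and $k\in[K]$. Let $\widehat w^f_{j,v}\in\cP_K$ take the value $w^f_{j,v,k}$ at $\beta_{j,k}$ for $k\in[K]$. Draw $z^f_{j,v}\in\cP_X$ independently and uniformly, and set
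\begin{equation}\label{eq:store}
\varphi^f_{j,v}=\widehat w^f_{j,v}+\Pi_{j,0}\,z^f_{j,v}\in\cP_{K+X}.
\end{equation}
Server $n$ stores all values $\varphi^f_{j,v}(\alpha_n)$.

The polynomials \eqref{eq:store} are independent and uniform on $\cP_{K+X}$, which gives the MDS property. The values of $\Pi_{j,0}z^f_{j,v}$ at any $X$ of the points $\alpha_n$ are independent and uniform, which gives $X$-security.

\subsection{Example for Illustration}
Let $N=4$, $M=3$, $F_m=2$, $T_m=K=1$ and $X=B=U=0$. Then \eqref{eq:old} gives retrieval rate $1/4$ and secrecy rate $3$. We take $t=2$, so that $P=2$ and $\cV$ consists of the six triples with $(f_1,f_2)\ne(1,1)$.

Write $x_m$ for $x_{m,1}$. Given one symbol $y(f)$ from each file, put $y_{ij}=(1-x_3)\,y(i,j,0)+x_3\,y(i,j,1)$. With a random key $\kappa$, consider
\[
(1-x_1-x_2)\,y_{00}+x_1\,y_{10}+x_2\,y_{01}+\kappa\,x_1x_2 .
\]
This polynomial has degree two instead of three. It equals $y(f)$ on $\cV$, and its value at either remaining triple is uniformly random. Substituting linear query polynomials for $x_1,x_2,x_3$ leaves room for two such values in four answers.

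We do this for all eight translates of $\cV$. Exactly six of them contain the desired triple, so $32$ downloaded symbols yield $12$ useful ones. An $(8,6)$ erasure code makes any six translates sufficient. The users must know which six succeeded, so the triple is first shifted at random to make this knowledge harmless. The retrieval rate becomes $3/8$, and the secrecy rate will be $5/3$.

\subsection{General Construction}\label{sec:general}
\subsubsection*{Queries}
User $m$ draws a uniform shift $r_m\in\mathbb Z_{F_m}$ and puts $\eta_m=\theta_m+r_m$. Write $r=r_{[M]}$ and $\eta=\theta+r$. For all $j\in[P]$, $k\in[K]$ and $i\in\mathbb Z_{F_m}$, the user draws $u^{j,k}_{m,i}\in\cP_{T_m}$ independently and uniformly, and forms
\begin{equation}\label{eq:query}
Q^{j,k}_{m,i}(\alpha)=\mathbf 1[i=\eta_m]+(\alpha-\beta_{j,k})\,u^{j,k}_{m,i}(\alpha).
\end{equation}
It sends $r_m$ and all $Q^{j,k}_{m,i}(\alpha_n)$ to server $n$. The same queries serve all blocks. With $\bQ^{j,k}=(Q^{j,k}_{m,i})_{m,i}$, we have $\bQ^{j,k}(\beta_{j,k})=\mathbf e(\eta)$.

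\subsubsection*{Server randomness}
Each block has its own independent uniform key polynomials
\[
\zeta_{j,v}\in\cP_K\quad(j\in[P],\ v\in[F-V]),\qquad \psi_{g,k}\in\cP_{K+X+t-1}\quad(g\in\cF,\ k\in[K]).
\]
Their values at $\alpha_n$ make up $\widetilde\cZ_n$.

\subsubsection*{Answers}
Server $n$ first returns a \emph{header}, consisting of the values $Q^{1,1}_{m,i}(\alpha_n)$ for all $m$ and $i$. It does not return $r$. For each block, define
\[
\Phi^f_{j,g}=\sum_{v=1}^{V}\gamma_g^{v-1}\varphi^f_{j,v},\qquad \kappa_{j,g}=\sum_{v=1}^{F-V}\gamma_g^{v-1}\zeta_{j,v}.
\]
For $g\in\cF$ and $k\in[K]$, the answer polynomial is $A^{g,k}=\Lambda^{g,k}+\Psi^{g,k}$, where
\begin{align}
\Lambda^{g,k}(\alpha)&=\sum_{j\in[P]}\phi_{j,k}(\alpha)\sum_{f\in g+\cV}\ell_{g,f}\big(\bQ^{j,k}(\alpha)\big)\,\Phi^{f-r}_{j,g}(\alpha),\label{eq:data}\\
\Psi^{g,k}(\alpha)&=\sum_{j\in[P]}\phi_{j,k}(\alpha)\,h_g\big(\bQ^{j,k}(\alpha)\big)\,\kappa_{j,g}(\alpha)+\Delta_k(\alpha)\,\psi_{g,k}(\alpha).\label{eq:mask}
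\end{align}
Server $n$ can compute all $A^{g,k}(\alpha_n)$ from what it holds, and it returns them.

\subsubsection*{Decoding}
Since $\deg Q^{j,k}_{m,i}\le T_m$, substituting $\bQ^{j,k}$ into $\ell_{g,f}$ or $h_g$ gives degree at most $t$ in $\alpha$. Hence
\begin{equation}\label{eq:deg}
\deg\Lambda^{g,k},\ \deg\Psi^{g,k}\le(P-1)+t+(K+X-1)=N_1-1 .
\end{equation}
Also $\deg Q^{1,1}_{m,i}\le T_M\le t<N_1$. By Lemma \ref{lem:rs}, every user recovers $\bQ^{1,1}$, hence $\eta$, and all $A^{g,k}$.

Call a center $g$ \emph{good} if $\eta\in g+\cV$, and \emph{bad} otherwise. There are exactly $V$ good centers. We have $\phi_{j',k}(\beta_{j,k})=\mathbf 1[j'=j]$ and $\Delta_k(\beta_{j,k})=0$. So for good $g$, Lemma \ref{lem:int} gives
\begin{equation}\label{eq:eval}
\Psi^{g,k}(\beta_{j,k})=0,\qquad \Lambda^{g,k}(\beta_{j,k})=\Phi^{\eta-r}_{j,g}(\beta_{j,k})=\sum_{v=1}^V\gamma_g^{v-1}w^\theta_{j,v,k}.
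\end{equation}
For each $(j,k)$, the values $A^{g,k}(\beta_{j,k})$ at the good centers thus form an invertible Vandermonde system in $w^\theta_{j,1,k},\dots,w^\theta_{j,V,k}$. Solving these systems yields $\bW^\theta$.

\begin{Theorem}\label{thm:main}
Let $t$ be an integer with $\max_mT_m\le t\le T$ and $N>K+X+t+2B+U-1$, and let $p_t$ be given by \eqref{eq:ball}. Over every $\mathbb F_q$, the following pair is achievable:
\begin{align*}
\text{Retrieval Rate:}\quad &R_t=p_t\Big(1-\frac{K+X+t+2B-1}{N-U}\Big),\\
\text{Secrecy Rate:}\quad &\rho_t=\frac{N-U-2B}{(N-U)R_t}-1 .
\end{align*}
\end{Theorem}
\begin{IEEEproof}
The storage constraints and correctness were shown above, and privacy is proved in the Appendix. In symbols of $\mathbb F$, a file has length $bPVK$ and an answer has length $bFK+\sum_mF_m$. As $b\to\infty$, the resulting lower bound on the retrieval rate tends to $\frac{PV}{F(N-U)}=R_t$.

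Since $K+X+t-1=N_1-P$, the keys of one block consist of
\begin{equation}\label{eq:keys}
PK(F-V)+FK(N_1-P)=K(FN_1-PV)
\end{equation}
symbols. The secrecy rate is therefore at most $\frac{FN_1}{PV}-1=\rho_t$.
\end{IEEEproof}

\begin{Remark}
The choice $t=T$ gives $p_t=1$ and recovers \eqref{eq:old}. The theorem also applies to parameters with $T_M<N_2\le T$, where \eqref{eq:old} gives no positive rate. If $M\ge2$ and $T<N_2$, then $p_{T-1}=1-\prod_{m<M}(1-1/F_m)$. So $t=T-1$ already improves both rates in \eqref{eq:old} strictly when
\[
(N_2-T+1)\prod_{m<M}\Big(1-\frac1{F_m}\Big)<1 .
\]
For binary indices, $M>1+\log_2N$ is enough.
\end{Remark}

\subsection{Removing the Server Randomness}\label{sec:zero}
Suppose $X\ge1$. We now let the storage noise play the role of the keys. The difficulty is that this noise also enters \eqref{eq:data}, so the two contributions could cancel for some queries. We prevent this by scaling the masks with an element of high degree over the field of the queries.

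Let $d=(K+1)K(FN_1-PV)$, and let $\mathbb E=\mathbb F(\xi)$ have degree $d+1$ over $\mathbb F$. File symbols and storage noise are now taken over $\mathbb E$. The queries and the other public parameters stay over $\mathbb F$.

A block now consists of $K+1$ copies of the previous construction, indexed by $c\in[0:K]$. Copy $c$ uses the indices $k\in[0:K]\setminus\{c\}$ in place of $k\in[K]$. It has its own data and noise, so its storage polynomials are
\[
\varphi^f_{j,v,c}=\widehat w^f_{j,v,c}+\Pi_{j,c}\,z^f_{j,v,c}.
\]
The users send the queries \eqref{eq:query} for all $k\in[0:K]$. The copies share these queries, the shift $r$ and the header. Define the $FPV$ \emph{seeds}
\begin{equation}\label{eq:seed}
\chi^f_{j,v}=\sum_{c=0}^K\varphi^f_{j,v,c}\in\cP_{K+X}.
\end{equation}
Server $n$ can compute their values at $\alpha_n$ from $\cY_n$.

In every copy, replace each key $\zeta_{j,v}$ by $\xi\chi$ and each key $\psi_{g,k}$ by $\xi\sum_{i=0}^{t-1}\alpha^i\chi_i$. Here $\chi$ and the $\chi_i$ are seeds, assigned by a public rule that uses no seed twice.

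\begin{Theorem}\label{thm:zero}
Let $t$ be as in Theorem \ref{thm:main}. If $X\ge1$ and $F\ge K(K+1)/R_t$, then $(R_t,0)$ is achievable over every $\mathbb F_q$.
\end{Theorem}
\begin{IEEEproof}
The hypothesis says that $PV\ge K(K+1)(N-U)$. The number of seeds needed is
\[
(K+1)\big(P(F-V)+FKt\big)\le K(K+1)F(P+t)\le K(K+1)F(N-U)\le FPV,
\]
so the assignment exists. The substitutes for $\zeta_{j,v}$ lie in $\cP_{K+X}$, and those for $\psi_{g,k}$ lie in $\cP_{K+X+t-1}$. Hence \eqref{eq:deg} and \eqref{eq:eval} still hold, and decoding and the limiting rate are unchanged. No server randomness $\widetilde\cZ$ is used. Privacy is proved in the Appendix.
\end{IEEEproof}

\begin{Remark}
Both theorems concern the model of Section \ref{sec:model}, which has one retrieval and no collusion between a user and a server. These assumptions matter. A user who obtained $r$ from a server would learn $\theta$, and Theorem \ref{thm:zero} uses up storage noise just as \cite{ZYT} uses up keys.
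\end{Remark}

\subsection{Complexity Analysis}
In Theorem \ref{thm:main}, user $m$ uploads $r_m$ and $PKF_m$ symbols of $\mathbb F$ to each server, whatever the file length. Answering and decoding take a number of field operations per block that is polynomial in $F$ and $N$.

The main extra cost is the file length. A block has $PVK\le NFK$ symbols from a field of size at least $\max\{F,N+(K+1)P\}$. In contrast, \cite{ZYT} needs only $(N_2-T)K$ symbols from a field of size $O(N)$. Theorem \ref{thm:zero} multiplies our block length by a further $(K+1)(d+1)$.

\section{Converse and Capacity}\label{sec:conv}
The following bound uses only $X$-security, correctness and user privacy. In particular, it covers nonlinear schemes and storage codes that mix different files.

\begin{Theorem}\label{thm:conv}
If $X+T\le N-U-2B$, then
\[
C\le1-\frac{X+\overline T+2B}{N-U}=R^*+\frac{K-1}{N-U}.
\]
\end{Theorem}
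\begin{IEEEproof}
Choose disjoint server sets $\mathcal X,\mathcal T_1,\dots,\mathcal T_M,\mathcal R$ of sizes $X,T_1,\dots,T_M,N_1-X-T$. Their union $\mathcal N$ has size $N_1$.

First we show that, for fixed $\theta$ and $\cZ_{[M]}$, the answers $A_{\mathcal N}$ determine $\bW^\theta$. Suppose two realizations of $(\cW,\cY_{[N]},\widetilde\cZ)$ give the same $A_{\mathcal N}$. Split the other servers into sets $\mathcal U,\mathcal B,\mathcal B'$ of sizes $U,B,B$. Consider the word that is erased on $\mathcal U$, follows the first realization on $\mathcal N\cup\mathcal B$, and follows the second on $\mathcal B'$. It can be received under either realization, so both have the same desired file.

Next we couple the queries for different indices. By user privacy, the law of $Q^m_{\mathcal T_m}$ given $\theta_m=i$ does not depend on $i$. Draw one value from this law. For each $i\in\mathbb Z_{F_m}$, draw $\cZ_m(i)$ from the law of $\cZ_m$ conditioned on index $i$ producing that value. Each $\cZ_m(i)$ then has the law of $\cZ_m$. Do this independently for all $m$, and independently of $(\cW,\cY_{[N]},\widetilde\cZ)$. Let $\Omega$ collect all the draws.

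For $f\in\cF$, let $A_n(f)$ be the answer of server $n$ when each user $m$ has index $f_m$ and randomness $\cZ_m(f_m)$. These variables have four properties.
\begin{itemize}
\item $\Omega$ and the table $(A_n(f))_{n\in\mathcal N,f\in\cF}$ determine $\cW$, by the first step.
\item For $n\in\mathcal X$, $A_n(f)$ is a function of $(\cY_{\mathcal X},\widetilde\cZ,\Omega)$, and this triple is independent of $\cW$.
\item For $n\in\mathcal T_m$, $A_n(f)$ does not depend on $f_m$. So each entry in row $n$ of the table is repeated $F_m$ times.
\item $\sum_fH(A_n(f))=F\,H(A_n\mid\theta)\le F\,H(A_n)$.
\end{itemize}
Counting each repeated entry once, we obtain
\[
FL=H(\cW\mid\cY_{\mathcal X},\widetilde\cZ,\Omega)\le\sum_{m=1}^M\sum_{n\in\mathcal T_m}\frac{F}{F_m}H(A_n)+\sum_{n\in\mathcal R}F\,H(A_n).
\]
Put $\overline H=\frac1N\sum_nH(A_n)$. Averaging over all choices of the sets gives
\[
L\le\Big(\sum_m\frac{T_m}{F_m}+N_1-X-T\Big)\overline H=(N_1-X-\overline T)\,\overline H .
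\]
The denominator in the definition of $R$ is at least $(N-U)\overline H$, and the theorem follows.
\end{IEEEproof}

\begin{Corollary}\label{cor:cap}
Suppose $\delta=\max_mT_m/(N-U)<1$. Then
\begin{equation}\label{eq:lower}
C\ge R^*-\sqrt{\delta\ln(1/\delta)}-2\delta .
\end{equation}
Consequently, along any sequence of parameters with $X+T\le N-U-2B$ and $K+\max_mT_m=o(N-U)$,
\[
C=1-\frac{K+X+\sum_mT_m(1-1/F_m)+2B-1}{N-U}+o(1).
\]
\end{Corollary}
\begin{IEEEproof}
We may assume that the right side of \eqref{eq:lower} is positive. Then $T\le2\overline T<2(N-U)$.

For uniform $f\in\cF$, the weight $\|f\|$ is a sum of independent variables with values in $[0,T_m]$, $m<M$. Its mean $s$ satisfies $T_M+s=\overline T+T_M/F_M$. Put
\[
a=(N-U)\sqrt{\delta\ln(1/\delta)},\qquad t=\min\{T,\lfloor T_M+s+a\rfloor\}.
\]
Then $T_M\le t\le\overline T+T_M+a$, so
\[
\frac{N_2-t}{N-U}\ge R^*-\delta-\sqrt{\delta\ln(1/\delta)}>0 .
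\]
Thus Theorem \ref{thm:main} applies.

If $t=T$, then $p_t=1$. Otherwise, since $\|f\|$ is an integer, Hoeffding's inequality \cite{Hoeffding} gives
\[
1-p_t=\Pr\big[\|f\|>s+a\big]\le\exp\Big(-\frac{2a^2}{\sum_{m<M}T_m^2}\Big)\le\delta,
\]
where we used $\sum_mT_m^2\le T_MT\le2\delta(N-U)^2$. Now $R_t\ge\frac{N_2-t}{N-U}-(1-p_t)$ proves \eqref{eq:lower}. The second claim follows from \eqref{eq:lower} and Theorem \ref{thm:conv}.
\end{IEEEproof}

\section{Related Work and Comparison}\label{sec:related}
\subsection{Multi-User Schemes}
To our knowledge, \eqref{eq:old} was the best general achievability result for $M\ge2$. Table \ref{tab} compares it with Theorem \ref{thm:main}.

\begin{table}[htbp]
\renewcommand{\arraystretch}{1.25}
\centering
\caption{Comparison for $F_m=2$, $K=1$ and $X=B=U=0$}\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
$(N,M,T_m)$ & $(R,\rho)$ in \cite{LJJ,ZYT} & $t$ & $(R_t,\rho_t)$ & Upper bound on $C$\\ \hline
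$(4,3,1)$ & $(1/4,\ 3)$ & $2$ & $(3/8,\ 5/3)$ & $5/8$\\ \hline
$(21,2,10)$ & $(1/21,\ 20)$ & $10$ & $(11/42,\ 31/11)$ & $11/21$\\ \hline
$(101,100,1)$ & $(1/101,\ 100)$ & $58$ & $\approx(0.40,\ 1.5)$ & $51/101$\\ \hline
$(N,N-1,1)$, $N\to\infty$ & $(1/N,\ N-1)$ & $N/2+o(N)$ & $\to(1/2,\ 1)$ & $\to1/2$\\ \hline
\end{tabular}
\end{table}

The rate \eqref{eq:old} is therefore not optimal in general, and a growing number of files does not make it so. Indeed, $F=2^{N-1}$ in the last row, and the rate $11/42$ in the second row holds for every $F_2$. The conjectures of \cite{LJJ,ZYT} do hold in a narrower limit. If $K=1$, $T<N_2$, and \emph{every} $F_m\to\infty$ with the other parameters fixed, then Theorem \ref{thm:conv} gives $C\to R^{\rm L}$. This was proved in \cite{LJJ} for $M=2$ and $X=B=U=0$ under a bounded-latency assumption.

\subsection{Other Rate Improvements}
For a single user, gains for finitely many files are known. Wang, Sun and Skoglund \cite{WSS} obtain one by replicating the server randomness over MDS coded storage. Sun and Zhang \cite{SZ} obtain one with colluding, Byzantine and unresponsive servers, without server privacy. These gains vanish as the number of files grows.

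Fosli, Ishai, Kolobov and Wootters \cite{FIKW} studied homomorphic secret sharing. For degree-$M$ polynomials with $\tau$-private inputs on $N$ servers, they showed that the best linear download rate is $1-M\tau/N$. They also showed that nonlinear reconstruction with a small error probability beats it in some cases. Our decoder likewise is not a fixed linear map, since the header selects the answers that it uses.

\subsection{Origin of the Techniques}
The storage code, the query polynomials, the selectors $\phi_{j,k}$ and the masks $\Delta_k\psi_{g,k}$ come from \cite{ZYT}. Interpolation on Hamming balls is classical in the theory of Reed--Muller codes \cite{MS}. Lowering the degree by giving up a small fraction of inputs is the idea behind the probabilistic polynomials of Razborov and Smolensky \cite{Razborov,Smolensky}. Hiding an index by a cyclic shift is standard \cite{FKN,GIKM}, and the term $h_g\kappa_{j,g}$ is a form of conditional disclosure of secrets \cite{GIKM}. What we add is their combination with an erasure code across translates, which turns the lower degree into a higher rate with zero error and perfect privacy.

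The table argument in Theorem \ref{thm:conv} adapts a counting argument for simultaneous messages protocols; see \cite{BGKL}. Theorem \ref{thm:zero} has two precursors. Jia, Sun and Jafar \cite{JSJ} observed that their secure-storage schemes are already symmetrically private when $M=K=T=1$. Lu, Jia and Jafar \cite[Corollary 1]{LJJ} obtained almost perfect blind privacy without server randomness for two users with $T_1=T_2=1$.

\section{Conclusion}\label{sec:concl}
When $X+T\le N-U-2B$ and $K+\max_mT_m=o(N-U)$, the capacity of U-B-MDS-MB-XTSPIR is obtained, up to $o(1)$, by charging user $m$ with $T_m(1-1/F_m)$ servers instead of $T_m$. With secure storage and enough files, our rates need no server randomness.

We have not determined the capacity when $K$ or some $T_m$ is proportional to $N-U$, or when $X+T>N-U-2B$. For a few users with large index sets, the best choice in Theorem \ref{thm:main} can be $t=T$, and then the retrieval rate is not improved. These cases, and the reduction of the file length, are left for future work.

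\appendix[Proof of Privacies]
\begin{Lemma}
The schemes of Sections \ref{sec:general} and \ref{sec:zero} satisfy user privacy, and they satisfy \eqref{eq:priv} for every $\mathcal C\subseteq[M]$.
\end{Lemma}
\begin{IEEEproof}
\emph{User privacy.} The values of $u^{j,k}_{m,i}$ at any $T_m$ of the points $\alpha_n$ are independent and uniform, and $\alpha_n\ne\beta_{j,k}$. So, given $(\theta_m,r_m)$, all the evaluations of \eqref{eq:query} seen by $T_m$ servers are independent and uniform. The only other part of the query is $r_m$, which is independent of $\theta_m$.

\emph{The range of the masks.} Fix $\theta$ and $\cZ_{[M]}$, and hence $r$, $\eta$ and all queries. For one block of the scheme in Section \ref{sec:general}, let
\[
\cI_\eta=\big\{(a^{g,k})_{g,k}\in(\cP_{N_1})^{FK}:\ a^{g,k}(\beta_{j,k})=0\text{ for all good }g\text{ and all }j,k\big\}.
\]
Since $P\le N_1$, the $PVK$ conditions are independent, and $\dim\cI_\eta=K(FN_1-PV)$.

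By \eqref{eq:deg} and \eqref{eq:eval}, the linear map $(\zeta,\psi)\mapsto(\Psi^{g,k})_{g,k}$ takes values in $\cI_\eta$. We claim that it is injective. Suppose all $\Psi^{g,k}$ are zero. For bad $g$, evaluating \eqref{eq:mask} at $\beta_{j,k}$ gives
\[
h_g(\mathbf e(\eta))\,\kappa_{j,g}(\beta_{j,k})=0,\qquad\text{where }h_g(\mathbf e(\eta))\ne0 .
\]
Thus $\kappa_{j,g}\in\cP_K$ has $K$ roots and is zero. There are $F-V$ bad centers, so a Vandermonde system forces all $\zeta_{j,v}=0$. Then \eqref{eq:mask} forces all $\psi_{g,k}=0$.

By the count \eqref{eq:keys}, the map is therefore a bijection onto $\cI_\eta$. If the $\zeta_{j,v}$ range over the larger space $\cP_{K+X}$, its image is still exactly $\cI_\eta$, because \eqref{eq:deg} and \eqref{eq:eval} remain valid.

\emph{The answers in Theorem \ref{thm:main}.} Fix also $\cW$ and the storage noise. By the previous step, $(A^{g,k})_{g,k}$ is uniform on a coset of $\cI_\eta$. By \eqref{eq:eval}, this coset is determined by $(\eta,\bW^\theta)$. The same law therefore holds without fixing the storage noise.

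\emph{The answers in Theorem \ref{thm:zero}.} Fix $\cW$, $\theta$ and $\cZ_{[M]}$. Let $\cI$ be the product of the spaces $\cI_\eta$ of the $K+1$ copies, taken over $\mathbb E$. It has dimension $d$ and a basis defined over $\mathbb F$. Let $\mathbf z$ be the vector of all coefficients of the storage noise in the block, which is uniform over $\mathbb E$. The tuple of answer polynomials has the form
\[
\mathbf a+(\mathbf G_0+\xi\mathbf G_1)\,\mathbf z .
\]
Here $\mathbf a$ is fixed, while $\mathbf G_0\mathbf z$ and $\xi\mathbf G_1\mathbf z$ are the tuples \eqref{eq:data} and \eqref{eq:mask} computed with all files equal to zero. Both lie in $\cI$, by \eqref{eq:deg} and \eqref{eq:eval}. The queries are over $\mathbb F$, so in the chosen basis $\mathbf G_0$ and $\mathbf G_1$ are matrices over $\mathbb F$ with $d$ rows.

We show that $\mathbf G_1$ has rank $d$. The polynomials $\Pi_{j,0},\dots,\Pi_{j,K}$ are nonzero multiples of a Lagrange basis of $\cP_{K+1}$. Since $X\ge1$, the noise part $\sum_c\Pi_{j,c}z^f_{j,v,c}$ of a seed \eqref{eq:seed} ranges over all of $\cP_{K+X}$. Different seeds use disjoint coordinates of $\mathbf z$, and
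\[
\sum_{i=0}^{t-1}\alpha^i\,\cP_{K+X}=\cP_{K+X+t-1}.
\]
So the substitutes for the keys jointly range over all tuples with $\zeta_{j,v}\in\cP_{K+X}$ and $\psi_{g,k}\in\cP_{K+X+t-1}$. By the step on the range of the masks, $\mathbf G_1$ maps onto $\cI$.

Choose $d$ columns on which $\mathbf G_1$ is invertible. The corresponding minor of $\mathbf G_0+y\mathbf G_1$ is a polynomial in $\mathbb F[y]$ of degree exactly $d$. It does not vanish at $\xi$, whose degree over $\mathbb F$ is $d+1$. Hence $\mathbf G_0+\xi\mathbf G_1$ maps onto $\cI$ for \emph{every} realization of the queries. The answers are again uniform on a coset, and by \eqref{eq:eval} the coset is determined by $(\eta,\bW^\theta)$.

\emph{Blind privacy and server privacy.} In both schemes, different blocks use independent keys and noise, and the header is a function of the query polynomials. So the law of $A_{[N]}$ given $(\cW,\theta,\cZ_{[M]})$ depends only on $\bW^\theta$, on $\eta$, and on the polynomials $u^{j,k}_{m,i}$.

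For $m\in\mathcal C$, the variables $\eta_m$ and $u^{j,k}_{m,i}$ are functions of $(\theta_m,\cZ_m)$. For $m\notin\mathcal C$, they are jointly uniform and independent of $(\cW,\theta,\cZ_{\mathcal C})$, because the shifts $r_m$ are uniform. Averaging over the latter shows that the law of $A_{[N]}$ given $(\cW,\theta,\cZ_{\mathcal C})$ depends only on $(\theta_{\mathcal C},\cZ_{\mathcal C},\bW^\theta)$. This is \eqref{eq:priv}.
\end{IEEEproof}

\end{document}
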